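# On the Price of Strong Consistency in Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete Bayesian networks with a fixed number of nodes, a known ordering and strictly positive probabilities. Write the probability of missing a given true link as $\exp(-nJ+\phi_n\sqrt{nV})$, where $J$ and $V$ depend only on the distribution. We prove that every strongly consistent estimator, penalized or not, has $\phi_n\ge c\sqrt{2\log\log n}$ for each $c<1$, outside a set of sample sizes of logarithmic density zero. One estimator attains the constant $1$ at every distribution. Information criteria, including that of Hannan and Quinn, fall short: for a link into node $j$ they lose a factor of at least $2^{(j-2)/2}$ in $\phi_n$, however sparse the network. With arbitrary deterministic penalties, the smallest worst-case factor is the square root of the in-degree. Finally, a series test determines exactly which nondecreasing bounds on $\phi_n$ are attainable at all distributions with a given parent set.

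## 1 Introduction

Consider the problem of finding the links of a Bayesian network from $n$ independent, complete examples when the order of the variables is known (Cooper and Herskovits, 1992). Suzuki (2005) looked for the lightest penalty under which an information criterion is eventually correct with probability one, and arrived at the $2\log\log n$ of Hannan and Quinn (1979). A light penalty is desirable because it loses true links less often. Here we ask how rarely true links can be lost by *any* strongly consistent method.

The variables $X^{(1)},\dots,X^{(N)}$ take values in finite sets of sizes $\alpha^{(l)}\ge2$, which stay fixed as $n\to\infty$. Fix a node $j\ge2$ and put $F=\{1,\dots,j-1\}$, $X^\pi=(X^{(l)})_{l\in\pi}$, $X=X^F$ and $Y=X^{(j)}$. Let $\Omega=\mathcal X\times\mathcal Y$ be the range of $(X,Y)$, let $m=|\Omega|$, and let $\mathcal P$ be the set of strictly positive distributions on $\Omega$. For $P\in\mathcal P$, the parent set $\pi_*(P)$ consists of the $l\in F$ on which $P(y|x)$ depends.

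The examples are $\omega_1,\omega_2,\dots\in\Omega$, and $\hat P_n$ is the type (empirical distribution) of the first $n$. An *estimator* $\hat\pi_n\subseteq F$ is any function of $\omega_1,\dots,\omega_n$ and an independent random variable of fixed law. This covers methods that consult later nodes, since these can be simulated once their conditional law is fixed. The estimator is *strongly consistent* if, for every $P\in\mathcal P$, almost surely $\hat\pi_n=\pi_*(P)$ for all large $n$.

Let $h_R(\pi)$ be the conditional entropy of $Y$ given $X^\pi$ under $R$, and let $H_n(\pi)=n\,h_{\hat P_n}(\pi)$. A *penalized criterion* minimizes $H_n(\pi)+\mathrm{pen}_n(\pi)$ for some deterministic penalty, with ties broken arbitrarily. The *information criteria* of Suzuki (2005) are the case

$$\mathrm{pen}_n(\pi)=\frac{k(\pi)}2d_n,\qquad k(\pi)=(\alpha^{(j)}-1)\prod_{l\in\pi}\alpha^{(l)}. \tag{1}$$

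Now fix $i\in F$ and put $G=F\setminus\{i\}$, $A=X^{(i)}$ and $Z=X^G$. Let $\mathcal Z$ be the range of $Z$, so that $|\mathcal Z|\ge2^{j-2}$. Let $\mathcal M$ be the compact set of all distributions under which $A$ and $Y$ are independent given $Z$. For $P\in\mathcal P$ with $i\in\pi_*(P)$, define

$$J=\min_{Q\in\mathcal M}D(Q\|P),\qquad V=\max_{Q\in\mathcal Q}\operatorname{Var}_Q\Big(\log\frac PQ\Big), \tag{2}$$

where $D$ is the Kullback divergence and $\mathcal Q$ is the set of minimizers. Both numbers are positive (Lemma 1). We write the probability $\beta_n(P)=P\{i\notin\hat\pi_n\}$ of missing the link as

$$\log\beta_n(P)=-nJ+\phi_n(P)\sqrt{nV}. \tag{3}$$

The probability of missing some parent of $j$ is within a factor $j$ of the largest of these probabilities.

A few statements need the following condition, which will be named whenever it is used.

**Assumption 1** Every $Q\in\mathcal Q$ satisfies $\pi_*(Q)\supseteq\pi_*(P)\setminus\{i\}$.

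It says that the cheapest way to remove one link leaves the other links into $j$ in place. It holds for almost every conditional probability table (Proposition 1).

In Section 2 we find $\phi_n$ for information criteria. Under Assumption 1 it is asymptotic to $\sqrt{(k(F)-k(G))d_n}$, which involves all the predecessors of $j$, whether or not they are parents. The reason is that a criterion which misses the link selects *every other predecessor*, with conditional probability tending to one.

Section 3 contains the lower bounds and the estimators that meet them. Put $\lambda_n=\sqrt{2\log\log n}$. We say that a statement holds *for most $n$* if its exceptional set $\mathcal N$ has logarithmic density zero, that is, $\sum_{n\in\mathcal N,\,n\le M}1/n=o(\log M)$. The lower bounds in the following table hold in this sense.

| Strongly consistent estimators | Best possible asymptotic value of $\phi_n/\lambda_n$ |
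|---|---|
| all | $1$, at every $P$ |
| penalized criteria | $\sqrt{\lvert\rho\rvert}$ in the worst case over $\pi_*(P)=\rho$; $1$ under Assumption 1 |
| information criteria with $d_n=o(n)$ | at least $\sqrt{\lvert\mathcal Z\rvert}$, at every $P$ |

For example, let all variables take the values $\pm1$ and let $P\propto e^{\theta ay}$ with $0<\theta<1$, so that $i\to j$ is the only link. Then $J=\log\cosh\theta$ and $V=\theta^2$. The second term of (3) is asymptotic to $\theta\sqrt{2^{j-2}nd_n}$ for the usual criteria, whereas $\theta\sqrt{2n\log\log n}$ is attainable and optimal.

Theorem 4 is sharper. For $i\in\rho\subseteq F$, put $K=k(\rho)-k(\rho\setminus\{i\})$. The bound $\phi_n\le(2\log\log n+b\log\log\log n)^{1/2}$ can be attained for large $n$ at every $P$ with parent set $\rho$ if and only if $b>K+2$.

Earlier results on minimal penalties (Suzuki, 2005, 2006; Gassiat and van Handel, 2013) concern overfitting by penalized likelihood. Work on underfitting concerns the first-order exponent (Finesso, Liu and Narayan, 1996; Gassiat and Boucheron, 2003; Chambaz, 2006; Zuk, Margel and Domany, 2006). Fuh and Pang (2026), who treat general hidden Markov models, observe that this exponent is the same for all consistent penalties. The differences between methods appear in the next term, which is our subject.

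Second-order terms are known for tests of a fixed level (Strassen, 1962; Watanabe, 2018; Harsha, Ravi and Koch, 2024). The last of these papers shows that Hoeffding's universal test is then strictly worse than the Neyman–Pearson test. Under strong consistency we find that the cost of not knowing $P$ moves down to the $\log\log\log n$ term.

Our change of measure (Lemma 5) is a version of Barron's (1985) lemma, which Kontoyiannis (1997) combined with the law of the iterated logarithm in source coding. Farrell (1964) obtained a $\log\log$ lower bound for sequential tests against shrinking alternatives. The almost-everywhere form of Theorem 4 is modelled on Rissanen's (1986) bound for code lengths.

## 2 Error Probabilities

We use the type bounds (Csiszár and Shields, 2004, Section 2). There are at most $(n+1)^m$ types, and for any set $B$ and any type $R$,

$$P\{\hat P_n\in B\}\le(n+1)^me^{-n\inf_{R'\in B}D(R'\|P)},\qquad P\{\hat P_n=R\}\ge(n+1)^{-m}e^{-nD(R\|P)}. \tag{4}$$

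For a linear space $\mathcal L$ of functions on $\Omega$ that contains the constants, let $\mathcal E(\mathcal L)=\{Q\in\mathcal P:\log Q\in\mathcal L\}$ and $D(R\|\mathcal L)=\inf_{Q\in\mathcal E(\mathcal L)}D(R\|Q)$. Let $\mathcal L_\pi$ be the space of functions $u(x)+v(x^\pi,y)$. Then $\mathcal E(\mathcal L_\pi)=\{Q\in\mathcal P:\pi_*(Q)\subseteq\pi\}$, and

$$D(R\|\mathcal L_\pi)=h_R(\pi)-h_R(F),\qquad\dim\mathcal L_\pi=|\mathcal X|+k(\pi),\qquad\mathcal L_\pi\cap\mathcal L_{\pi'}=\mathcal L_{\pi\cap\pi'}. \tag{5}$$

The last two facts hold because $g\in\mathcal L_\pi$ exactly when $g(x,y)-g(x,y_0)$ depends on $x$ only through $x^\pi$. Note that $\mathcal M=\{R:D(R\|\mathcal L_G)=0\}$. Norms and inner products of functions are taken in $L^2(Q)$, for the $Q$ under discussion.

### 2.1 The nearest distributions without the link

**Lemma 1** *Let $P\in\mathcal P$ and $i\in\pi_*(P)$. Then $J>0$ and $\mathcal Q$ is a compact subset of $\mathcal P$. For $Q\in\mathcal Q$, the function $f_Q=\log(P/Q)+J$ is nonzero and orthogonal to $\mathcal L_G$. In particular, $V=\max_{Q\in\mathcal Q}\|f_Q\|^2>0$.*

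Proof of Lemma 1: We have $J>0$ because $P\notin\mathcal M$. Write $Q\in\mathcal M$ as $Q(z)r_z(a)s_z(y)$, and let $P_z$ be the law of $(A,Y)$ given $Z=z$ under $P$. Then

$$D(Q\|P)=\sum_zQ(z)\Big\{\log\frac{Q(z)}{P(z)}+D(r_z\otimes s_z\|P_z)\Big\}.$$

Let $J_z=\min_{r,s}D(r\otimes s\|P_z)$. It follows that $Q\in\mathcal Q$ if and only if $Q(z)=P(z)e^{J-J_z}$ and each $(r_z,s_z)$ attains $J_z$. In that case $f_Q=\log\{P_z/(r_z\otimes s_z)\}+J_z$, which has conditional mean zero given $z$. If $V_z$ is the largest conditional variance among the minimizers for $P_z$, then

$$e^{-J}=\sum_zP(z)e^{-J_z},\qquad V=\sum_zP(z)e^{J-J_z}V_z. \tag{6}$$

Minimizing over one factor with the other held fixed gives

$$r_z(a)\propto\exp\sum_ys_z(y)\log P_z(a,y),\qquad s_z(y)\propto\exp\sum_ar_z(a)\log P_z(a,y). \tag{7}$$

Hence $Q\in\mathcal P$. Also by (7), the conditional means of $f_Q$ given $(z,a)$ and given $(z,y)$ depend only on $z$, and so they vanish. This is orthogonality to $\mathcal L_G$. Finally, $f_Q=0$ would give $P=e^{-J}Q$, which is impossible. ∎

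**Proposition 1** *Fix $\rho\ni i$ and a strictly positive law of $X$. For Lebesgue-almost every table $P(y|x^\rho)$, we have $\pi_*(P)=\rho$ and Assumption 1 holds.*

Proof of Proposition 1: The first claim is clear. Let $l\in\rho\setminus\{i\}$, and fix $z,z'$ that differ only in coordinate $l$. The matrices $w(a,y)=P(y|z,a)$ and $w'(a,y)=P(y|z',a)$ are separate blocks of the table. Let $\mathcal S(w)$ be the set of second factors $s$ of the pairs attaining $J_z$, and define $\mathcal S'(w')$ likewise for $z'$.

If some $Q\in\mathcal Q$ has $l\notin\pi_*(Q)$, then $\mathcal S(w)$ meets $\mathcal S'(w')$. By Fubini's theorem it suffices to prove two facts.

*For each $s$, the set $\{w':s\in\mathcal S'(w')\}$ is null.* Substituting the first relation of (7) into the second gives a real-analytic equation for $w'$ on a connected domain. It does not hold identically, since it fails when all rows of $w'$ equal some $s'\ne s$.

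*For almost every $w$, the set $\mathcal S(w)$ is finite.* Write $w(a,y)=e^{\theta(a,y)}/\sum_{y'}e^{\theta(a,y')}$. Then $J_z$ is Lipschitz in $\theta$, and hence differentiable almost everywhere. At such a point, let $g$ be its gradient. For each minimizer $(r,s)$, the smooth function $\theta\mapsto D(r\otimes s\|P_z)$ touches $J_z$ from above, so

$$r(a)\{w(a,y)-s(y)\}=g(a,y).$$

For each $y$, either $s(y)=w(a,y)$ for some $a$, or $\sum_ag(a,y)/\{w(a,y)-s(y)\}=1$. The left side of this equation is a rational function of $s(y)$ that vanishes at infinity. So $s(y)$ has finitely many possible values. ∎

The next lemma is the usual expansion behind Wilks' theorem.

**Lemma 2** *Fix $Q\in\mathcal E(\mathcal L)$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. For distributions $R=Q(1+\xi)$ with $\xi\to0$,*

$$D(R\|\mathcal L)=\tfrac12\|\xi-\Pi\xi\|^2+O(\|\xi\|^3).$$

Proof of Lemma 2: We have $D(R\|\mathcal L)=D(R\|Q)-\sup_g\{\langle\Pi\xi,g\rangle-\log\mathbb E_Qe^g\}$, where $g$ ranges over the centered elements of $\mathcal L$. The function $\log\mathbb E_Qe^g$ is convex and equals $\frac12\|g\|^2+O(\|g\|^3)$. So the supremum is $\frac12\|\Pi\xi\|^2+O(\|\xi\|^3)$, while $D(R\|Q)=\frac12\|\xi\|^2+O(\|\xi\|^3)$. ∎

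**Lemma 3** *Let $P\in\mathcal P$ and $i\in\pi_*(P)$. There are $C,\gamma,\epsilon_0>0$ with the following property. If $P\in\mathcal E(\mathcal L)$, $\mathcal L'\subseteq\mathcal L\cap\mathcal L_G$ and $0<u\le\sqrt{\epsilon_0n}$, then*

$$\log P\big\{2n[D(\hat P_n\|\mathcal L')-D(\hat P_n\|\mathcal L)]\le u^2\big\}\le-nJ+u\sqrt{nV}\,\{1+C(u^2/n)^\gamma\}+m\log(n+1).$$

Proof of Lemma 3: Put $\epsilon=u^2/2n$, and let $R$ satisfy $D(R\|\mathcal L')-D(R\|\mathcal L)\le\epsilon$. There is an $R'$ in the closure of $\mathcal E(\mathcal L)$ such that

$$D(R\|Q)=D(R\|R')+D(R'\|Q)\quad\text{for all }Q\in\mathcal E(\mathcal L)$$

(Csiszár and Shields, 2004, Section 3). Consequently $D(R\|P)\ge D(R'\|P)$, and

$$D(R'\|\mathcal L_G)\le D(R'\|\mathcal L')=D(R\|\mathcal L')-D(R\|\mathcal L)\le\epsilon.$$

By (4), it suffices to show that $D(R'\|P)\ge J-\sqrt{2V\epsilon}\,(1+O(\epsilon^\gamma))$. We may assume $D(R'\|P)\le J$.

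Let $R^\circ(x,y)=R'(x)R'(y|z)$. Then $R^\circ\in\mathcal M$ and $D(R'\|R^\circ)=D(R'\|\mathcal L_G)\le\epsilon$. Pinsker's inequality gives $\|R'-R^\circ\|_1\le\sqrt{2\epsilon}$. Every limit point of such distributions as $\epsilon\to0$ belongs to $\mathcal Q$. So for small $\epsilon$, both lie in a compact subset of $\mathcal P$ that depends only on $P$. There

$$\chi^2:=\sum(R'-R^\circ)^2/R^\circ\le2\epsilon+O(\epsilon^{3/2}).$$

With $v(Q)=\operatorname{Var}_Q\log(P/Q)$, the Cauchy–Schwarz inequality gives

$$J\ge D(R'\|P)\ge\sum R'\log\frac{R^\circ}P\ge D(R^\circ\|P)-\sqrt{\chi^2v(R^\circ)}. \tag{8}$$

In particular, $0\le D(R^\circ\|P)-J=O(\sqrt\epsilon)$.

Łojasiewicz's (1959) inequality states that on a compact set, the distance to the zero set of a real-analytic function $g$ is at most a constant times a positive power of $|g|$. Apply it to $D(\cdot\|P)-J$ on $\mathcal M\cap\mathcal P$, in the coordinates $(Q(z),r_z,s_z)$. It gives $\operatorname{dist}(R^\circ,\mathcal Q)=O(\epsilon^\gamma)$ for some $\gamma\in(0,1/2]$, and hence $v(R^\circ)\le V+O(\epsilon^\gamma)$. Substituting this and $D(R^\circ\|P)\ge J$ into (8) proves the claim. ∎

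### 2.2 Error for missing links under information criteria

Put $\Delta=k(F)-k(G)=(\alpha^{(i)}-1)(\alpha^{(j)}-1)|\mathcal Z|$.

**Theorem 1** *Use the penalty (1) with $d_n\ge1$ for large $n$ and $d_n/n\to0$. For every $P\in\mathcal P$ with $i\in\pi_*(P)$,*

$$1\le\liminf_{n\to\infty}\frac{\phi_n(P)}{\sqrt{\Delta d_n}}\le\limsup_{n\to\infty}\frac{\phi_n(P)}{\sqrt{\Delta d_n}}\le\sqrt2.$$

*Under Assumption 1, $\phi_n(P)\sim\sqrt{\Delta d_n}$ and $P\{\hat\pi_n=G\mid i\notin\hat\pi_n\}\to1$.*

Proof of Theorem 1: We begin with the lower bound. Choose $Q\in\mathcal Q$ with $\|f_Q\|^2=V$, and write $f=f_Q$. Let $\zeta$ be a centered function, let $t_n\to0$ with $nt_n\to\infty$, and let $R_n$ be a type within $O(1/n)$ of $Q(1+t_n\zeta)$. Since $D(R\|P)=D(R\|Q)+J-\mathbb E_Rf$, the bound (4) gives

$$\log P\{\hat P_n=R_n\}\ge-nJ+nt_n\langle\zeta,f\rangle-O(nt_n^2+\log n). \tag{9}$$

Let $\Pi_\pi$ be the projection onto $\mathcal L_\pi$. By (5) and Lemma 2, at $\hat P_n=R_n$,

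$$\frac{2\{H_n(\pi)-H_n(F)\}}{nt_n^2}\to\begin{cases}\|\zeta-\Pi_\pi\zeta\|^2,&\pi\supseteq\pi_*(Q),\\ \infty,&\text{otherwise.}\end{cases} \tag{10}$$

Choose a centered $\eta\in\mathcal L_G$ outside the finitely many proper subspaces $\mathcal L_\pi$, $\pi\subsetneq G$. By (5), $\eta\notin\mathcal L_\pi$ for every $\pi$ other than $G$ and $F$. For $0<c<1$ and a constant $M$, take

$$t_n=\sqrt{d_n/n},\qquad\zeta=c\sqrt{\Delta/V}\,f+M\eta.$$

Consider the limit of the normalized score $2\{H_n(\pi)-H_n(F)\}/d_n+k(\pi)$. It is $k(F)$ for $\pi=F$. For $\pi=G$ it is $c^2\Delta+k(G)<k(F)$, because $f\perp\mathcal L_G$. For every other $\pi$ it exceeds $k(F)$ once $M$ is large.

So the type $R_n$ forces $\hat\pi_n=G$ for large $n$. We have $\langle\zeta,f\rangle=c\sqrt{\Delta V}$ and $d_n+\log n=o(\sqrt{nd_n})$. Using (9) and letting $c\uparrow1$, we obtain

$$\log P\{\hat\pi_n=G\}\ge-nJ+(1-o(1))\sqrt{\Delta d_n}\sqrt{nV}. \tag{11}$$

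For the upper bounds, write $\pi_*=\pi_*(P)$ and let $\pi\subseteq G$. Put

$$u_n(\pi)^2=2\{\mathrm{pen}_n(\pi\cup\pi_*)-\mathrm{pen}_n(\pi)\}.$$

If $\pi$ is selected, then $2\{H_n(\pi)-H_n(\pi\cup\pi_*)\}\le u_n(\pi)^2$. Lemma 3, with $\mathcal L'=\mathcal L_\pi$ and $\mathcal L=\mathcal L_{\pi\cup\pi_*}$, yields

$$\log P\{\hat\pi_n=\pi\}\le-nJ+(1+o(1))u_n(\pi)\sqrt{nV}. \tag{12}$$

Since $u_n(\pi)^2\le k(F)d_n\le2\Delta d_n$, the bound $\sqrt2$ follows.

Now let Assumption 1 hold, and suppose first that $\pi\not\supseteq\pi_*\setminus\{i\}$. The compact set $\{R:D(R\|\mathcal L_\pi)=0\}\subseteq\mathcal M$ is then disjoint from $\mathcal Q$. If $\pi$ is selected, comparison with $F$ shows that $D(\hat P_n\|\mathcal L_\pi)=o(1)$. By continuity and (4), there is a $\delta>0$ such that, for large $n$,

$$P\{\hat\pi_n=\pi\}\le e^{-n(J+\delta)}. \tag{13}$$

For the remaining $\pi\subseteq G$ we have $u_n(\pi)^2=(\alpha^{(i)}-1)k(\pi)d_n$. This equals $\Delta d_n$ for $\pi=G$ and is at most $\Delta d_n/2$ otherwise. Comparing (12) and (13) with (11) proves both remaining assertions. ∎

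The term $M\eta$ explains the result. Making all the other predecessors look relevant costs only $O(d_n)$ in log-probability. It raises the penalty for adding $i$ to its largest value, and this gains a term of order $\sqrt{nd_n}$.

## 3 Strong Consistency and Missing Links

### 3.1 A lower bound for all estimators

**Theorem 2** *For every strongly consistent estimator, every $P\in\mathcal P$ with $i\in\pi_*(P)$ and every $c\in(0,1)$, we have $\phi_n(P)\ge c\lambda_n$ for most $n$.*

We need two lemmas, which will also serve for Theorems 3 and 4. For a positive nondecreasing sequence $\psi$, put

$$\Sigma_K(\psi)=\sum_n\frac{\psi_n^K}n\,e^{-\psi_n^2/2}. \tag{14}$$

For $\psi_n^2=2\log\log n+b\log\log\log n$, this series converges exactly when $b>K+2$.

**Lemma 4** *Let $S_n$ be the partial sums of independent, identically distributed, bounded, centered vectors in $\mathbb R^K$ with identity covariance.*

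1. *If $\Sigma_K(\psi)<\infty$, then almost surely $\|S_n\|\le(\psi_n-2/\psi_n)\sqrt n$ for all large $n$.*
2. *Let $\Sigma_K(\psi)=\infty$, and let $U$ be a compact subset of the unit sphere with positive uniform measure. With positive probability, $\max_{u\in U}\langle u,S_n\rangle>\psi_n\sqrt n+n^{1/3}$ infinitely often.*
3. *Let $K=1$ and $0<c<1$, and let $\mathcal N$ be a deterministic set of integers. If almost surely $S_n\le c\lambda_n\sqrt n$ for all large $n\in\mathcal N$, then $\mathcal N$ has logarithmic density zero.*

Proof of Lemma 4: We use two published results. First, the walk can be constructed together with a standard Brownian motion $W$ so that $S_n-W(n)=O(n^{1/4})$ almost surely (Einmahl, 1989).

The second is the test of Kolmogorov and Dvoretzky–Erdős (1951); see Itô and McKean (1965, Section 4.12). For continuous $\psi(t)\uparrow\infty$, the event that $\|W(t)\|>\psi(t)\sqrt t$ for arbitrarily large $t$ has probability $0$ or $1$ according as $\int^\infty\psi^Ke^{-\psi^2/2}dt/t$ converges or diverges. It contains the law of the iterated logarithm (LIL), $\limsup\|W(n)\|/(\lambda_n\sqrt n)=1$.

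We interpolate sequences linearly. If $\psi_n\to\infty$ and $b$ is real, then $\psi_n+b/\psi_n$ is eventually nondecreasing, and its series converges exactly when that of $\psi$ does.

1\. Convergence forces $\psi_n\to\infty$. The test gives $\|S_n\|\le(\psi_n-3/\psi_n)\sqrt n+O(n^{1/4})$ for large $n$. This suffices at those $n$ where $\psi_n\le2\lambda_n$, and the LIL covers the others.

2\. For bounded $\psi$, use the LIL in one direction $u\in U$. Otherwise, the test gives arbitrarily large $t$ with $\|W(t)\|>(\psi_n+1/\psi_n)\sqrt n$, where $n=\lfloor t\rfloor$. At such times $\psi_n\le2\lambda_n$ eventually, by the LIL. Also $\|W(t)-W(n)\|=O(\sqrt{\log n})$. So almost surely

$$\|W(n)\|>\psi_n\sqrt n+2n^{1/3}$$

for infinitely many integers $n=\tau_1<\tau_2<\cdots$.

These times depend only on the norms $\|W(n)\|$. By orthogonal invariance, each $W(\tau_q)/\|W(\tau_q)\|$ is uniform on the sphere. By Fatou's lemma, it lies in $U$ for infinitely many $q$ with probability at least the measure of $U$. The claim follows from the coupling.

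3\. Let $B$ be the set of $q$ such that $\mathcal N$ meets $[2^q,2^{q+1})$, and choose a point $n_q$ in each such intersection. It suffices to show that $\sum_{q\in B}1/q<\infty$. Then $B$ has natural density zero, and each dyadic interval contributes at most $1$ to $\sum1/n$.

Suppose the sum diverges. For any $L\ge2$ it diverges over some residue class modulo $L$. List the corresponding $n_q$ as $\nu_1<\nu_2<\cdots$, so that $\nu_{p-1}/\nu_p\le\epsilon:=2^{1-L}$. Fix $c'\in(c,1)$. The events

$$W(\nu_p)-W(\nu_{p-1})>c'\lambda_{\nu_p}\sqrt{\nu_p-\nu_{p-1}}$$

are independent. For $\nu_p=n_q$ their probability is $q^{-c'^2+o(1)}$, which is eventually at least $1/q$. So infinitely many of them occur. With the LIL, this gives

$$\limsup_p\frac{W(\nu_p)}{\lambda_{\nu_p}\sqrt{\nu_p}}\ge c'\sqrt{1-\epsilon}-\sqrt\epsilon.$$

The right side exceeds $c$ for large $L$, a contradiction. ∎

**Lemma 5** *Let the estimator be strongly consistent and let $Q\in\mathcal M\cap\mathcal P$. Almost surely under $Q$, there is an $n_0$ such that for all $n\ge n_0$ and all $P\in\mathcal P$ simultaneously,*

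$$\log\beta_n(P)\ge\sum_{t=1}^n\log\frac{P(\omega_t)}{Q(\omega_t)}-(m+2)\log(n+1).$$

Proof of Lemma 5: For a type $R$, let $a_n(R)=Q\{i\notin\hat\pi_n,\ \hat P_n=R\}$. Summing over types gives

$$Q\{i\notin\hat\pi_n,\ a_n(\hat P_n)<(n+1)^{-m-2}\}\le(n+1)^{-2}.$$

By strong consistency, $i\notin\hat\pi_n$ for all large $n$. The Borel–Cantelli lemma therefore gives $a_n(\hat P_n)\ge(n+1)^{-m-2}$ for all large $n$.

The likelihood ratio is constant on a type class. Hence $\beta_n(P)\ge a_n(R)\exp\{n\,\mathbb E_R\log(P/Q)\}$ for every $P$ and every type $R$. Take $R=\hat P_n$. ∎

Proof of Theorem 2: Choose $Q\in\mathcal Q$ with $\|f_Q\|^2=V$, and put $S_n=\sum_{t\le n}f_Q(\omega_t)/\sqrt V$. By Lemma 5 and (3), almost surely under $Q$,

$$S_n\le\phi_n(P)\sqrt n+O(\log n)\quad\text{for all large }n. \tag{15}$$

Apply part 3 of Lemma 4 to $\mathcal N=\{n:\phi_n(P)<c\lambda_n\}$, with any constant between $c$ and $1$. ∎

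### 3.2 Penalized criteria

For large $n$, put $\bar\psi_n^2=2\log\log n+(m+3)\log\log\log n$. Then $\Sigma_K(\bar\psi)<\infty$ for every $K\le m$.

**Theorem 3** *Let $c\in(0,1)$.*

1. *If an information criterion with $d_n/n\to0$ is strongly consistent, then for every $P\in\mathcal P$ with $i\in\pi_*(P)$ we have $\phi_n(P)\ge c\sqrt{|\mathcal Z|}\,\lambda_n$ for most $n$.*
2. *For each $\rho\ni i$ there is a $P\in\mathcal P$ with $\pi_*(P)=\rho$ at which every strongly consistent penalized criterion has $\phi_n(P)\ge c\sqrt{|\rho|}\,\lambda_n$ for most $n$.*
3. *The criterion with $\mathrm{pen}_n(\pi)=|\pi|\bar\psi_n^2/2$ is strongly consistent. For every $P\in\mathcal P$ with $i\in\pi_*(P)$, it has $\limsup\phi_n(P)/\lambda_n\le\sqrt{|\pi_*(P)|}$. Under Assumption 1, this upper limit is at most $1$.*

Proof of Theorem 3: Let $\mathcal L'\subsetneq\mathcal L$, and sample from $Q\in\mathcal E(\mathcal L')$. Let $S_n$ be the vector of the sums $\sum_{t\le n}g(\omega_t)$, where $g$ runs over an orthonormal basis of the orthogonal complement of $\mathcal L'$ in $\mathcal L$. This is a walk as in Lemma 4, of dimension $\dim\mathcal L-\dim\mathcal L'$. The LIL gives $\hat P_n-Q=O(\lambda_n/\sqrt n)$. So by Lemma 2, almost surely,

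$$2n\{D(\hat P_n\|\mathcal L')-D(\hat P_n\|\mathcal L)\}=\|S_n\|^2/n+o(1). \tag{16}$$

Divided by $\lambda_n^2$, this has upper limit $1$ in every dimension. Equation (9) of Suzuki (2005) has the number of degrees of freedom in place of $1$, because its proof adds upper limits. We do not rely on that equation.

Consider a strongly consistent penalized criterion, a set $\pi$ and an index $l\in F\setminus\pi$. We claim that

$$2\{\mathrm{pen}_n(\pi\cup\{l\})-\mathrm{pen}_n(\pi)\}\ge c\lambda_n^2\quad\text{for most }n. \tag{17}$$

Sample from any $Q$ with $\pi_*(Q)=\pi$. Eventually $\pi$ is selected, so the left side of (17) is at least $2\{H_n(\pi)-H_n(\pi\cup\{l\})\}$. By (16), this is at least $S_n^2/n+o(1)$ for a one-dimensional walk $S_n$. Apply part 3 of Lemma 4 to the set where (17) fails.

1\. Take $\pi=\emptyset$ and $l=i$ in (17). This gives $\Delta d_n\ge c|\mathcal Z|\lambda_n^2$ for most $n$. Apply Theorem 1 to $\max\{d_n,1\}$, which equals $d_n$ for most $n$, and use $\sqrt c>c$.

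2\. Let $Q$ be uniform. For $l\in\rho\cup\{j\}$, choose a nonzero centered function $g_l$ of $x^{(l)}$ with $|g_l|\le1$. Fix $\theta\in(0,1)$ and put

$$f=\theta\,g_j(y)\prod_{l\in\rho}g_l(x^{(l)}),\qquad P\propto e^f.$$

Then $f\in\mathcal L_\rho$, and $f\perp\mathcal L_\pi$ whenever $\pi\not\supseteq\rho$. So $\pi_*(P)=\rho$.

Let $R=R(z)r_z(a)s_z(y)\in\mathcal M$, and let $r_0,s_0$ be uniform. Pinsker's inequality gives

$$|\mathbb E_Rf|\le\theta\sum_zR(z)\|r_z-r_0\|_1\|s_z-s_0\|_1\le\theta\sum_zR(z)\{D(r_z\|r_0)+D(s_z\|s_0)\}\le\theta D(R\|Q).$$

Since $D(R\|P)-D(Q\|P)=D(R\|Q)-\mathbb E_Rf$, it follows that $\mathcal Q=\{Q\}$ and $f_Q=f$. This also verifies the values of $J$ and $V$ in the example of Section 1.

Use (9) and (10) with $t_n=\lambda_n/\sqrt n$ and $\zeta=c\sqrt{|\rho|/V}\,f$. At the type $R_n$,

$$\frac{2\{H_n(\emptyset)-H_n(\pi)\}}{\lambda_n^2}\to\begin{cases}c^2|\rho|,&\pi\supseteq\rho,\\0,&\text{otherwise.}\end{cases}$$

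Adding (17) along chains shows that, for most $n$, every $\pi$ satisfies $2\{\mathrm{pen}_n(\pi)-\mathrm{pen}_n(\emptyset)\}\ge c|\pi|\lambda_n^2$. Because $c^2<c$, the type $R_n$ forces $\hat\pi_n=\emptyset$ for most $n$. By (9), $\phi_n(P)\ge(c\sqrt{|\rho|}-o(1))\lambda_n$ for these $n$. As $c<1$ is arbitrary, part 2 follows.

3\. Let $\pi\supsetneq\pi_*$. By (16) and part 1 of Lemma 4, eventually $2\{H_n(\pi_*)-H_n(\pi)\}<\bar\psi_n^2$. So $\pi$ is selected only finitely often.

The proofs of (12) and (13) apply unchanged to this penalty, with $u_n(\pi)^2=|\pi_*\setminus\pi|\,\bar\psi_n^2$. They give both bounds on $\phi_n$. They also show that $\beta_n(P)$ is summable for each true parent $i$, which completes the proof of strong consistency. ∎

### 3.3 An optimal estimator and an exact test

By Theorem 3, no penalized criterion attains the bound of Theorem 2 at every distribution when $j\ge3$. The next theorem gives an estimator that does, and identifies the exact boundary.

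**Theorem 4** *Let $i\in\rho\subseteq F$ and $K=k(\rho)-k(\rho\setminus\{i\})$. Let $\psi$ be positive and nondecreasing.*

1. *If $\Sigma_K(\psi)<\infty$, there is a strongly consistent estimator such that, for every $P\in\mathcal P$ with $\pi_*(P)=\rho$, we have $\phi_n(P)\le\psi_n$ for all large $n$. Given such a sequence for each pair $(i,\rho)$, one estimator serves all pairs at once.*
2. *If $\Sigma_K(\psi)=\infty$, then for every strongly consistent estimator there is a $P\in\mathcal P$ with $\pi_*(P)=\rho$ and $\phi_n(P)>\psi_n$ infinitely often. This holds for Lebesgue-almost every law of $(X^\rho,Y)$ when $X^{F\setminus\rho}$ is uniform and independent of $(X^\rho,Y)$.*

Taking $\psi=\bar\psi$ for all pairs gives $\limsup\phi_n(P)/\lambda_n\le1$ for every $P$ and every true parent. So Theorem 2 is sharp. For $\rho=F$, part 2 applies to almost every $P\in\mathcal P$.

Proof of Theorem 4: 1. Use $\bar\psi$ for any pair whose sequence is not specified. We may replace each $\psi_n$ by $\min\{\psi_n,2\lambda_n\}$ for large $n$, since the series still converges. For each pair $(i,\rho)$, with $G=F\setminus\{i\}$, define

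$$T_n^{i,\rho}=2n\{D(\hat P_n\|\mathcal L_G)-D(\hat P_n\|\mathcal L_G+\mathcal L_\rho)\}.$$

This is a likelihood ratio statistic for partial association, in the sense of Birch (1964). It adjusts for all the other predecessors, but lets the association between $A$ and $Y$ vary only with those in $\rho$. By (5), it has $\dim(\mathcal L_G+\mathcal L_\rho)-\dim\mathcal L_G=K$ degrees of freedom.

Put $i$ in $\hat\pi_n$ if and only if, for some $\rho\ni i$,

$$T_n^{i,\rho}>(\psi_n-1/\psi_n)^2,$$

where $\psi$ is the sequence for $(i,\rho)$.

If $i$ is not a true parent, then (16) and part 1 of Lemma 4 give $T_n^{i,\rho}\le\psi_n^2-4+o(1)$ almost surely, for every $\rho\ni i$. So $i$ is eventually left out.

If $\pi_*(P)=\rho\ni i$, apply Lemma 3 with $\mathcal L'=\mathcal L_G$, $\mathcal L=\mathcal L_G+\mathcal L_\rho$ and $u=\psi_n-1/\psi_n$. For some $\gamma'>0$ it gives

$$\phi_n(P)\le\psi_n-1/\psi_n+O(n^{-\gamma'}).$$

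This is at most $\psi_n$ for large $n$, because $\psi_n\le2\lambda_n$. In particular $\beta_n(P)$ is summable, so $i$ is eventually included.

2\. By (6), adjoining independent uniform variables changes neither $J$ nor $V$. An estimator for the smaller problem can simulate those variables. So we may assume $F=\rho$, and then $K=m-\dim\mathcal L_G$.

The set $\mathcal E(\mathcal L_G)=\mathcal M\cap\mathcal P$ is a manifold of dimension $m-K-1$. Let $\mathcal O$ be the $K$-dimensional space of functions $h$ with $\sum_\omega h(\omega)g(\omega)=0$ for all $g\in\mathcal L_G$. For fixed $Q$, as $h$ ranges over $\mathcal O$, the function $f=h/Q$ ranges over the orthogonal complement of $\mathcal L_G$ in $L^2(Q)$. Define

$$\Phi:\mathcal E(\mathcal L_G)\times\mathcal O\to\mathcal P,\qquad\Phi(Q,h)=Qe^f/\mathbb E_Qe^f.$$

Let $\Gamma$ be the set of pairs $(Q,h)$ such that, for all large $n$,

$$\log\beta_n(\Phi(Q,h))\le-n\log\mathbb E_Qe^f+\psi_n\sqrt n\,\|f\|. \tag{18}$$

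It is a Borel set, because $\beta_n$ is a polynomial in the distribution.

Suppose $i\in\pi_*(P)$ and $\phi_n(P)\le\psi_n$ for all large $n$. Choose $Q\in\mathcal Q$ with $\|f_Q\|^2=V$. By Lemma 1, $h=Qf_Q$ lies in $\mathcal O$, and $P=\Phi(Q,h)$ with $J=\log\mathbb E_Qe^{f_Q}$. So $P\in\Phi(\Gamma)$.

The map $\Phi$ is smooth between manifolds of the same dimension $m-1$, so it sends null sets to null sets. Almost every $P$ has $\pi_*(P)=F$. By Fubini's theorem, it remains to show that the section of $\Gamma$ at each fixed $Q$ is null.

Suppose that some section is not null. Then there are an $n_1$ and a compact set $\mathcal C$ of nonzero functions $f$, of positive $K$-dimensional measure, on which (18) holds for all $n\ge n_1$. The set $U=\{f/\|f\|:f\in\mathcal C\}$ is compact and has positive measure on the unit sphere.

Combine (18) with Lemma 5. Almost surely under $Q$, for all large $n$ and all $f\in\mathcal C$,

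$$\sum_{t=1}^nf(\omega_t)\le\psi_n\sqrt n\,\|f\|+(m+2)\log(n+1).$$

Divide by $\|f\|$, which is bounded away from zero on $\mathcal C$. In orthonormal coordinates, we obtain

$$\max_{u\in U}\langle u,S_n\rangle\le\psi_n\sqrt n+O(\log n)$$

for all large $n$, where $S_n$ is a $K$-dimensional walk as in Lemma 4. This contradicts part 2 of that lemma. ∎

**Remark.** The exponent $K$ is the cost of not knowing $P$. For a single prescribed $P$, the bound $\phi_n(P)\le\psi_n$ is attainable for large $n$ if and only if $\Sigma_1(\psi)<\infty$.

Necessity follows from (15) and part 2 of Lemma 4 with $K=1$. For sufficiency, assume $\psi_n\le2\lambda_n$ as before. Take the estimator of Theorem 4, and also include $i$ whenever

$$nD(\hat P_n\|P)<nJ-(\psi_n-1/\psi_n)\sqrt{nV}.$$

The required bound follows from (4). To check consistency, sample from $Q\in\mathcal M\cap\mathcal P$ and note that $nD(\hat P_n\|P)\ge\sum_{t\le n}\log(Q/P)(\omega_t)$. The new event then occurs only finitely often. This follows from the strong law if $Q\notin\mathcal Q$, and from part 1 of Lemma 4 if $Q\in\mathcal Q$. Thus "almost every" in Theorem 4 cannot be replaced by "every" when $K\ge2$.
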